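# Uniform Bounds for Ordinal Regression: A Counting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uniform convergence theorem of Herbrich, Graepel, and Obermayer for the pairwise risk of ordinal regression. The theorem treats the $\ell^2$ pairs formed from $\ell$ examples as independent and is false as printed, so no proof at its printed strength exists. We give a counterexample and prove the statement obtained by writing $\ell$ for $\ell^2$, with all constants unchanged. The new exponent $\varepsilon^2\ell$ cannot be increased even by a factor of $9/8$. The proof replaces symmetrization and the estimation of Rademacher averages by one count: the number of subsequences that a class of hypotheses can select from a random sequence. We also show that the accompanying margin bound fails, and prove a corrected version without covering numbers.

## 1 Introduction

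A learning algorithm chooses its hypothesis after seeing the data. Its training error is therefore informative when empirical and true risks are close over the whole hypothesis space. For classification this is guaranteed by a finite VC dimension (Vapnik and Chervonenkis 1971). In *ordinal regression* the labels are ordered ranks, and errors are naturally counted on pairs of objects.

Herbrich, Graepel, and Obermayer (1999), henceforth HGO, developed a distribution independent theory for this setting. Their central result, Theorem 3, is a uniform bound on the pairwise risk, and their Theorem 4 is a counterpart for large margins. Both proofs regard overlapping pairs as independent. The dependence between such pairs is by now well understood (Agarwal et al. 2005; Usunier et al. 2005; Clémençon et al. 2008; see also Herbrich et al. 2000). As we shall see, it invalidates the two statements as well as their proofs.

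The simplest valid treatment we know is that of Clémençon et al. (2008, Section 3). It has four steps: (i) Hoeffding's reduction to disjoint pairs, (ii) symmetrization with a ghost sample and random signs, (iii) the bounded differences inequality, and (iv) a bound on the Rademacher average of a VC class.

In this paper we keep step (i) and replace the other three by a single count. Each hypothesis randomly strikes out some of its errors from a sequence of independent pairs, and we count the possible sets of first survivors. This needs only Sauer's lemma and Hoeffding's bound for one coin toss. Both are proved in a few lines in Appendix A.

The count has antecedents. Campi and Garatti (2008) and Hanneke and Kontorovich (2026) obtain moments of the risk of a consistent learner by counting subsets of an enlarged sample. Striking out points at random is rejection sampling (von Neumann 1951). Our contribution is to combine these ideas so that arbitrary training errors are covered (Lemma 1). We are not aware of an earlier occurrence of this argument.

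Section 2 recalls the model and refutes the printed bound. Section 3 proves the corrected bound, and Section 4 examines its exponent. Section 5 treats margins.

**Notation** We write $[N]=\{1,\dots,N\}$, and use $P$ and $\mathbf E$ for probability and expectation. As usual in VC theory, suprema and unions over a hypothesis class are assumed measurable. This is automatic for countable classes. Confidence parameters satisfy $0<\delta<1$.

## 2 The Pairwise Model of Ordinal Regression

Let $X$ be a space of objects and $Y=\{r_1,\dots,r_q\}$ a set of ranks, with $r_i\ominus r_j=i-j$. The sample $S$ consists of $\ell$ i.i.d. examples $z_i=(\mathbf x_i,y_i)$, and $\mathcal H$ is a set of mappings from $X$ to $Y$.

**Loss and risk** Fix $s\ge1$. For $z=(\mathbf x,y)$ and $z'=(\mathbf x',y')$, put $L_h(z,z')=1$ if

$$0<y\ominus y'\le s\quad\text{and}\quad h(\mathbf x)\ominus h(\mathbf x')\le0,$$

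or if this holds with $z$ and $z'$ exchanged. Otherwise put $L_h(z,z')=0$. The true and empirical risks are

$$R(h)=\mathbf E\,L_h(z,z'),\qquad R_{\rm emp}(h)=\frac1{\ell^2}\sum_{i,j=1}^{\ell}L_h(z_i,z_j),$$

where $z,z'$ are independent examples. Let $d$ be the VC dimension of $\{L_h:h\in\mathcal H\}$.

This is the loss that HGO describe in words. Their Equation (18) reverses the inequality between the predicted ranks. Sections 2–4 are valid under either reading.

**The bound as printed** Theorem 3 of HGO asserts that

$$P\Big\{\sup_{h\in\mathcal H}|R(h)-R_{\rm emp}(h)|>\varepsilon\Big\}<4\exp\Big\{d\Big(1+\ln\frac{2\ell^2}{d}\Big)-\varepsilon^2\ell^2\Big\}.\tag{1}$$

**Proposition 1.** *Inequality (1) is false, already for $q=2$ and $d=1$.*

*Proof.* Let $\mathcal H$ consist of a constant mapping $h_0$ and a nonconstant mapping. Their loss functions differ, so $d=1$. Let the two ranks be equally likely. Since $L_{h_0}(z,z')=1$ exactly when $y\ne y'$, we have $R(h_0)=1/2$.

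With probability $2^{1-\ell}$ all ranks in the sample agree, and then $R_{\rm emp}(h_0)=0$. For $\varepsilon=1/3$, inequality (1) would give

$$2^{1-\ell}<8e\,\ell^2e^{-\ell^2/9}.$$

At $\ell=20$ the left side exceeds $10^{-6}$ and the right side is below $10^{-15}$. □

**Two classical facts** We use the following results.

**(F1)** A family of subsets of an $M$-element set that shatters no $d+1$ elements has at most $\sum_{i=0}^d\binom Mi$ members. For $1\le d\le M$ this sum is at most $(eM/d)^d$ (Sauer 1972; Shelah 1972).

**(F2)** For $\lambda\ge0$ and every real $p\le1$, we have $1-p(1-e^{-\lambda})\le e^{-\lambda p+\lambda^2/8}$ (Hoeffding 1963, for $p\ge0$).

## 3 A Distribution Independent Bound by Counting

We now prove (1) with $\ell$ in place of $\ell^2$. The condition $d\le2\ell$ below is the usual range of the capacity term, as in (F1).

**Theorem 1.** *Let $1\le d\le2\ell$. For every distribution on $X\times Y$ and every $\varepsilon>0$,*

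$$P\Big\{\sup_{h\in\mathcal H}|R(h)-R_{\rm emp}(h)|>\varepsilon\Big\}<4\exp\Big\{d\Big(1+\ln\frac{2\ell}{d}\Big)-\varepsilon^2\ell\Big\}.\tag{2}$$

**Corollary 1.** *Under the same assumptions, put*

$$\Delta=\sqrt{\frac{d\,(1+\ln(2\ell/d))+\ln(4/\delta)}{\ell}}.$$

*With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies $R(h)\le R_{\rm emp}(h)+\Delta$. If $h^\ell$ minimizes $R_{\rm emp}$ and $h^*$ minimizes $R$ over $\mathcal H$, then with probability at least $1-2\delta$,*

$$R(h^\ell)\le R(h^*)+\Delta+\sqrt{\ln(1/\delta)/\ell}.$$

**Counting the survivors** The main step concerns independent observations. Write $G(v)=\sum_{i=0}^d v^{-i}$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be i.i.d., and let $\mathcal A$ be a class of sets of VC dimension at most $d$, where $d\ge0$. Put $p_A=P(\xi_1\in A)$ and $K_A=|\{i\le m:\xi_i\in A\}|$. For all $\lambda,v>0$,*

$$\mathbf E\sup_{A\in\mathcal A}e^{\lambda(mp_A-K_A)}\le G(v)\,e^{m(\lambda v+\lambda^2/8)}.$$

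*Proof.* Extend the sample to an infinite i.i.d. sequence, and mark each index independently with probability $\alpha=1-e^{-\lambda}$. Given $A$, strike out every marked index $i$ with $\xi_i\in A$, and let $I_A$ consist of the first $m$ surviving indices. We count the members of $\mathcal I=\{I_A:A\in\mathcal A\}$ that are contained in $[N]$.

Such a member is determined by which of the marked indices in $[N]$ are struck out. By (F1), the count is at most the number of sets of at most $d$ marked indices in $[N]$. Its expectation is therefore at most $\sum_{i=0}^d\binom Ni\alpha^i$.

For a lower bound, fix an $m$-element set $I$ with largest element $m+j$. There are $\binom{m+j-1}{j}$ such sets. We have $I_A=I$ exactly when the indices in $I$ survive and the other $j$ indices in $[m+j]$ are struck out. Conditionally on $(\xi_i)_{i\in I}$, this has probability

$$e^{-\lambda|\{i\in I:\ \xi_i\in A\}|}\,(\alpha p_A)^j.$$

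The conditional probability of $I\in\mathcal I$ is at least the supremum of this expression over $A$. Since $(\xi_i)_{i\in I}$ is distributed like the original sample, the two estimates give, for every $N\ge0$,

$$\sum_{0\le j\le N-m}\binom{m+j-1}{j}\,\mathbf E\sup_A e^{-\lambda K_A}(\alpha p_A)^j\ \le\ \sum_{i=0}^d\binom Ni\alpha^i.\tag{3}$$

Put $\rho=1/(1+\alpha v)$, multiply (3) by $(1-\rho)\rho^N$, and sum over $N\ge0$. The right side becomes $G(v)$, because

$$\sum_{N\ge0}(1-\rho)\rho^N\binom Ni=\Big(\frac\rho{1-\rho}\Big)^i=(\alpha v)^{-i}.$$

On the left, the $j$-th term receives weight $\rho^{m+j}$. Moving the sum inside the supremum and using the binomial series, we get

$$G(v)\ \ge\ \mathbf E\sup_A e^{-\lambda K_A}\rho^m\sum_{j\ge0}\binom{m+j-1}{j}(\rho\alpha p_A)^j
=\mathbf E\sup_A\frac{e^{-\lambda K_A}}{\big(1-\alpha(p_A-v)\big)^m}.$$

By (F2), the denominator is at most $e^{m(-\lambda p_A+\lambda v+\lambda^2/8)}$. This proves the lemma. □

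**From disjoint pairs to all pairs** It remains to average over pairings of the sample, as in Hoeffding (1963).

*Proof of Theorem 1 and Corollary 1.* We may assume $\varepsilon\le1$, since otherwise the event is empty. We may then assume $d<\ell$, since otherwise the right side of (2) is at least $4$. In particular $\ell\ge2$. Put

$$m=\lfloor\ell/2\rfloor,\qquad U(h)=\frac1{\ell(\ell-1)}\sum_{i\ne j}L_h(z_i,z_j).$$

For each permutation $\pi$ of $[\ell]$, the $m$ pairs $(z_{\pi(2i-1)},z_{\pi(2i)})$ are i.i.d. The number of errors of $h$ on these pairs, averaged over $\pi$, is $mU(h)$. Apply Lemma 1 with $\lambda=4\varepsilon$ to the sets $\{L_h=1\}$, and separately to their complements, which have the same VC dimension. By convexity of the exponential, for either sign,

$$\mathbf E\sup_h e^{\pm4\varepsilon m(R(h)-U(h))}\le G(v)\,e^{2m(2\varepsilon v+\varepsilon^2)}.$$

Raise this to the power $(\ell-1)/(2m)\le1$. Jensen's inequality and $G(v)\ge1$ give

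$$\mathbf E\sup_h e^{\pm2\varepsilon(\ell-1)(R(h)-U(h))}\le G(v)\,e^{(\ell-1)(2\varepsilon v+\varepsilon^2)}.\tag{4}$$

Since $L_h(z,z)=0$, we have $\ell(R-R_{\rm emp})=(\ell-1)(R-U)+R$, where $0\le R\le1$. Thus $R_{\rm emp}-R>\varepsilon$ implies $(\ell-1)(U-R)>\ell\varepsilon$, and $R-R_{\rm emp}>\varepsilon$ implies $(\ell-1)(R-U)>\ell\varepsilon-1$. With $B=G(v)e^{2(\ell-1)\varepsilon v-\varepsilon^2\ell}$, Markov's inequality and (4) yield

$$\begin{aligned}
P\{\sup_h(R_{\rm emp}(h)-R(h))>\varepsilon\}&\le e^{-\varepsilon^2}B\le B,\\
P\{\sup_h(R(h)-R_{\rm emp}(h))>\varepsilon\}&\le e^{2\varepsilon-\varepsilon^2}B\le eB.
\end{aligned}\tag{5}$$

Choose $v=d/(2\ell)\le1/2$. Then $G(v)\le v^{-d}/(1-v)\le v^{-d}e^{2v}$, so

$$B\le v^{-d}e^{2\ell v-\varepsilon^2\ell}=(2e\ell/d)^d\,e^{-\varepsilon^2\ell}.$$

As $1+e<4$, the theorem follows.

Taking $\varepsilon=\Delta$ gives the first part of the corollary. The second part is trivial if $\ell=1$. Otherwise apply the first line of (5) to the class $\{h^*\}$, for which $G=1$, and let $v\to0$. With probability at least $1-\delta$,

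$$R_{\rm emp}(h^*)\le R(h^*)+\sqrt{\ln(1/\delta)/\ell}.$$

Combine this with the first part and with $R_{\rm emp}(h^\ell)\le R_{\rm emp}(h^*)$. □

The last term in Corollary 1 is $\sqrt2$ times what literal substitution in HGO's Corollary 2 would give. Their term comes from Hoeffding's inequality for independent summands, whereas the sample provides only $\lfloor\ell/2\rfloor$ disjoint pairs.

## 4 Properties of the Bound

In this section we show that little more of (1) can be saved, and compare (2) with earlier estimates.

**Theorem 2.** *There are a distribution and a class with $d=1$ such that, for $\varepsilon=0.449$ and every $\ell$ divisible by $10$,*

$$P\Big\{\sup_h|R(h)-R_{\rm emp}(h)|>\varepsilon\Big\}\ge\frac{e^{-0.2263\,\ell}}{\ell+1}.$$

*Consequently $\varepsilon^2\ell$ in (2) cannot be replaced by $\frac98\varepsilon^2\ell$, even at the cost of a factor polynomial in $\ell$.*

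*Proof.* Take $q=201$, $s=200$, and a class of two mappings as in Proposition 1. Give $r_1$ probability $3/5$ and every other rank probability $1/500$. Then $R(h_0)=P(y\ne y')=0.6392$.

If exactly $9\ell/10$ examples have rank $r_1$, then $R_{\rm emp}(h_0)\le0.19$, and the deviation exceeds $\varepsilon$. This event has probability

$$b\,(2/3)^{9\ell/10}\,4^{\ell/10},$$

where $b$ is the probability that a binomial variable with parameters $\ell$ and $9/10$ equals its mode $9\ell/10$. In particular $b\ge1/(\ell+1)$. Finally,

$$0.9\ln(3/2)-0.1\ln4<0.2263<0.2268<\tfrac98\varepsilon^2.\qquad\square$$

**A smaller capacity term** If $1\le d\le\varepsilon\ell$, the choice $v=d/(2\varepsilon\ell)$ in (5) gives $G(v)\le2v^{-d}$. The probability in (2) is then at most

$$8\,(2e\varepsilon\ell/d)^d\,e^{-\varepsilon^2\ell}.$$

**Comparison with earlier arguments** The argument of Clémençon et al. (2008, Section 3) gives the exponent $\varepsilon^2(\ell-1)/4$ for deviations of size $\varepsilon$ beyond a Rademacher term. Applying concentration before symmetrization recovers the factor $4$, but the Rademacher term remains and needs its own estimate. When estimated by chaining, it is of order $\sqrt{d/\ell}$, without the logarithm present in Corollary 1 and in HGO.

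For ordinary sample means, Devroye (1982) retains Hoeffding's exponent by using a ghost sample of quadratic size, at which the growth function must then be evaluated. Catoni (2004) also works with enlarged ghost samples. Talagrand (1994) obtains a sharper polynomial factor, with unspecified constants, by a much longer argument. Lemma 1 retains Hoeffding's exponent and gives explicit constants directly.

## 5 A Margin Bound for Utility Functions

Theorem 4 of HGO concerns mappings $h$ obtained by thresholding a utility $f\in\mathcal F$. Let $\mathcal E$ be the set of pairs with $0<|y\ominus y'|\le s$, and let $t$ count all pairs from the sample that lie in $\mathcal E$. For zero training error and margin $\gamma$, the theorem asserts with confidence $1-\delta$ that

$$R(h)\le\frac2t\Big(k\log_2\frac{8et}{k}\,\log_2(32t)+\log_2\frac{8t}\delta\Big)P(y\ne y'),\tag{6}$$

where $k\le et$ bounds the fat-shattering dimension at scale $\gamma/8$.

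**Failure of the printed bound** Take $q=2$, the single utility $f(x)=x$, the threshold $0$, and $k=1$. Give the examples $(-1,r_1)$, $(1,r_2)$, $(-2,r_2)$ the probabilities $1/2$, $1/2-1/\ell$, $1/\ell$. Then $R(h)=1/\ell$.

With probability tending to $1/e$, the third example is absent from the sample and each of the others occurs at least $\ell/3$ times. In that case there is no training error, $\gamma=2$, and $t\ge\ell^2/9$. The right side of (6) is then $O(\ell^{-2}\ln^2\ell)$. So (6) fails for every fixed $\delta<1/e$ once $\ell$ is large.

**A corrected statement** From now on, $t$ counts only those of the disjoint pairs $(z_1,z_2),(z_3,z_4),\dots$ that lie in $\mathcal E$. HGO's proof classifies a pair by the sign of its utility difference. We accordingly make two further changes: the risk is that of the order induced by $f$, and the dimension is that of the class of differences.

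For $(z,z')\in\mathcal E$ put

$$g_f(z,z')=\operatorname{sign}(y\ominus y')\,\big(f(\mathbf x)-f(\mathbf x')\big),$$

and let $R(f)=P\{(z,z')\in\mathcal E,\ g_f(z,z')\le0\}$. Pairs $(\mathbf x_i,\mathbf x_i')$ are *$\gamma$-shattered* if there are levels $c_i$ with the following property: for every subset of the pairs, some $f\in\mathcal F$ makes $f(\mathbf x_i)-f(\mathbf x_i')$ at least $c_i+\gamma$ on the subset and at most $c_i-\gamma$ off it. Let $\operatorname{fat}(\gamma)$ be the largest number of pairs that are $\gamma$-shattered.

**Theorem 3.** *With probability at least $1-\delta$, the following holds for all integers $1\le k\le et$ and all $\gamma>0$ with $\operatorname{fat}(\gamma/2)\le k$. Every $f\in\mathcal F$ with $g_f\ge\gamma$ on the $t$ pairs satisfies*

$$R(f)\le\frac2t\Big(k\log_2\frac{4et}k+\log_2\frac2\delta\Big)P(\mathcal E).$$

Since $P(\mathcal E)\le P(y\ne y')$ and $\operatorname{fat}(\gamma/2)\le\operatorname{fat}(\gamma/8)$, this implies (6) with the three changes just made. The proof combines the count of Hanneke and Kontorovich (2026) with (F1). That one logarithm suffices also follows from the $\varepsilon$-net theorem for partial concept classes of Bourneuf et al. (2025); see Alon et al. (2026).

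*Proof.* Condition on which of the disjoint pairs lie in $\mathcal E$. These $t$ pairs are then i.i.d. with law $Q=P(\,\cdot\mid\mathcal E)$. Fix $k$, call $\gamma$ *admissible* if $\operatorname{fat}(\gamma/2)\le k$, and put

$$j=\Big\lceil k\log_2\frac{4et}k+\log_2\frac1\delta\Big\rceil,\qquad\eta=\frac{2j}t.$$

Let $b$ be the probability that, for some $f$ and some admissible $\gamma$, we have $g_f\ge\gamma$ on the $t$ pairs and $Q(g_f\le0)>\eta$. We claim that $b\le2^{-k}\delta$. This is clear if $\eta\ge1$. Otherwise $k\le j<t$.

Draw $t+j$ independent pairs from $Q$. Let $\mathcal I$ consist of the sets $I\subseteq[t+j]$ for which some $f$ and some admissible $\gamma$ satisfy $g_f\ge\gamma$ on $I$ and $g_f\le0$ off $I$.

Suppose that $\mathcal I$ shatters $k+1$ indices, and let $\gamma$ be the smallest of the finitely many margins involved. The corresponding pairs are then $\gamma/2$-shattered with levels $\operatorname{sign}(y_i\ominus y_i')\,\gamma/2$, contrary to admissibility. Hence $|\mathcal I|\le(2et/k)^k$ by (F1).

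On the other hand, each $t$-element set $I$ belongs to $\mathcal I$ with probability at least $b\eta^j$. Indeed, with probability $b$ its pairs admit an offending $f$. Given these pairs, the remaining $j$ pairs all satisfy $g_f\le0$ with probability at least $\eta^j$. Therefore

$$2^jb=(t/j)^j\,b\eta^j\le\binom{t+j}{j}b\eta^j\le\mathbf E|\mathcal I|\le(2et/k)^k,$$

which proves the claim. Summing over $k$ and using $R(f)=P(\mathcal E)\,Q(g_f\le0)$ completes the proof. □

## 6 Discussion and Conclusion

The two generalization bounds of HGO cannot be proved as printed, because the number of pairs overstates the information in the sample. Their main inequality becomes true when $\ell^2$ is replaced by $\ell$, and its exponent is then within a factor $9/8$ of the best possible. The proof consists of the count (3), a binomial series, and an average over pairings. It applies to every $\{0,1\}$-valued loss on pairs that vanishes on the diagonal.

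Our margin bound concerns the order induced by a utility and says nothing about the placement of rank boundaries. We also leave open the best coefficient of $\varepsilon^2\ell$ in (2), which lies between $1$ and $9/8$.

## A Proofs of the Two Classical Facts

*Proof of (F1).* If $M=0$ or $d=0$, the family has at most one member. Otherwise delete one point of the ground set. The size of the family is the number of resulting sets plus the number of resulting sets that arise twice. The former family shatters no $d+1$ points. The latter shatters no $d$ points, since the deleted point could be added to any set it shatters. Induction on $M$ and Pascal's rule give the first claim. For the second,

$$\Big(\frac dM\Big)^d\sum_{i=0}^d\binom Mi\le\Big(1+\frac dM\Big)^M\le e^d.\qquad\square$$

*Proof of (F2).* For $p<0$, the left side is at most $1-\lambda p\le e^{-\lambda p}$. For $0\le p\le1$, let $\varphi(\lambda)=\ln(1-p+pe^{-\lambda})$. Then $\varphi(0)=0$, $\varphi'(0)=-p$, and $\varphi''=w(1-w)\le1/4$, where $w=pe^{-\lambda}/(1-p+pe^{-\lambda})$. Taylor's theorem gives $\varphi(\lambda)\le-\lambda p+\lambda^2/8$. □
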